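# Cluster Trees on Manifolds: The Cost of Curvature in High Dimension

Claude

*Autonomous unpublished manuscript*

> We consider the estimation of the cluster tree of a density on an unknown $d$-dimensional submanifold of $\mathbb R^D$ with reach at least $\tau$. Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman showed that $(\sigma,\epsilon)$ separated clusters at level $\lambda$ can be recovered from about $1/(\lambda\epsilon^2v_d\rho^d)$ points, where $v_d$ is the volume of the unit ball and $\rho\asymp\min(\sigma,\epsilon\tau/d)$. Under the same assumptions we obtain $\rho\asymp\min(\sigma,\tau\sqrt\epsilon)$ with universal constants, which removes a factor of order $d^d$. If the density on the clusters changes by at most a constant factor over distance $\sigma\le\tau$, a second estimator achieves $\rho\asymp\min(\sigma,\sqrt{\sigma\tau}\,\epsilon^{1/4})$. A lower bound for all estimators shows that this radius is optimal up to a constant that does not depend on $d$.

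## 1 Introduction

Let $\mathbf X=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a density $f$ on an unknown $d$-dimensional manifold $M\subset\mathbb R^D$. As $\lambda$ varies, the connected components of $\{f\ge\lambda\}$ form a hierarchy, the *cluster tree* of $f$. Balakrishnan et al. [1] proved that robust single linkage (RSL) recovers the salient part of this tree from a number of points that does not depend on $D$.

Their bound pays heavily for curvature. RSL estimates $f$ by counting points in Euclidean balls, and the volume that a ball cuts out of $M$ is unknown. To make this volume nearly Euclidean, they use balls of radius $\epsilon\tau/d$, where $\epsilon$ is the relative depth of the valley between clusters and $\tau$ is the reach. This costs a factor $(d/\epsilon)^d$. They also sketch an instance on which no RSL algorithm can use a radius beyond order $\tau\sqrt{\epsilon/d}$. They show that the loss disappears when $M$ is known, and they leave the minimax rate for unknown $M$ open.

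We show that the superexponential loss is avoidable without knowing $M$. On a patch of radius $r=\kappa\tau$, the logarithm of the volume element can vary by $d\kappa^2$. Its average, however, changes by only $O(\kappa^2)$ when the patch is displaced by $r\kappa/d$. We prove that, up to a rotation, a patch can be described to this accuracy with $e^{O(d)}$ bits, in an exponentially integrable sense. So $e^{O(d)}/\epsilon^2$ points per patch suffice to correct for curvature when $\kappa\asymp\sqrt\epsilon$.

### 1.1 Contributions

1. With no assumption beyond those of [1], we replace the radius $\min(\sigma,\epsilon\tau/d)$ in their main theorem by $\min(\sigma,\tau\sqrt\epsilon)$ (Theorem 4).
2. We prove a lower bound for all estimators, with explicit dependence on $d$. It shows that the radius cannot exceed a universal multiple of $\min(\sigma,\sqrt{\sigma\tau}\,\epsilon^{1/4})$ (Theorem 12).
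3. For $\sigma\le\tau$ we attain this radius when $f$ has bounded local ratio on the clusters, a condition that the hard instances satisfy (Theorem 13).

### 1.2 Related Work

Consistency for the cluster tree goes back to Hartigan [2]. Chaudhuri and Dasgupta [3] introduced $(\sigma,\epsilon)$ separation and gave upper and lower bounds in Euclidean space; see also [4, 5]. For this problem on an unknown manifold, the bound of [1] is the best published one that we know of.

Jiang [6] estimates single level sets on manifolds, again from a ball volume bound with relative error of order $dr/\tau$. Berenfeld and Hoffmann [7] estimate smooth densities pointwise, and Divol [8] estimates the volume measure of $M$ in Wasserstein distance. These works treat $d$ as fixed, and their constants depend on it. Kinger, Dyballa and Zucker [9] study components separated by a geometric gap.

Several of our tools are borrowed. The passage from density estimates to a tree follows [3, 1]. Gains of powers of $d$ in the $L^2$ approximation of Sobolev functions are known; see [10]. We obtain such a gain from the trace argument for time and frequency limiting [11], and upgrade it to exponential integrability by a Frank–Wolfe type iteration [12]. Correcting a pilot estimate by a second-order U-statistic is the method of [13, 14]. The lower bound combines corrugations in the spirit of Nash [15] with a birthday argument.

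## 2 Background and Assumptions

Let $M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary. We assume that its reach is at least $\tau$, that is, its condition number is at most $1/\tau$. The sample has law $P$, with density $f$ with respect to the volume measure of $M$. We assume neither continuity nor boundedness of $f$.

Write $B_M(x,r)=B(x,r)\cap M$ and $Z_{M,\sigma}=(Z+B(0,\sigma))\cap M$. We use $|\cdot|$ for Euclidean and Frobenius norms, a dot for the corresponding inner products, and $\pi_T$ for orthogonal projection onto $T$. The letters $c,C$ denote positive universal constants, which may change from line to line unless they carry a subscript. In particular they do not depend on $d$ or $D$. Throughout, $0<\epsilon\le1/2$, $0<\delta<1$, and
$$\bar\sigma:=\min(\sigma,\tau),\qquad \mu:=\log(4n/\delta).$$

**Definition 1.** Connected sets $A,A'\subset M$ are *$(\sigma,\epsilon)$ separated at level* $\lambda:=\inf_{A_{M,\sigma}\cup A'_{M,\sigma}}f$ if some $S\subset M$ meets every path in $M$ from $A$ to $A'$ and satisfies $\sup_{S_{M,\sigma}}f<(1-\epsilon)\lambda$.

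**Definition 2.** An estimator returns a family of subsets of $\mathbf X$, any two of which are nested or disjoint. It *resolves* $(A,A')$ if $A\cap\mathbf X$ and $A'\cap\mathbf X$ lie in disjoint members of the family. The empty set always counts as a member.

The result we improve is the following.

**Theorem 3** ([1]). *Suppose that the volume of $M$ is bounded by a constant. Let $\rho_0=\min(3\sigma/16,\ \epsilon\tau/72d,\ \tau/16)$. With probability at least $1-\delta$, a suitably tuned RSL algorithm resolves the $(\sigma,\epsilon)$ separated pairs whose level satisfies*
$$n\ \ge\ \frac{C\log^2(1/\delta)\,\big(\log n+d\log(1/\rho_0)\big)}{\lambda\epsilon^2v_d\rho_0^d}.$$

We use two standard facts about the reach.

* **(G1)** [16, Theorem 4.18]. A compact submanifold has reach at least $\tau$ if and only if $\operatorname{dist}(y-x,T_xM)\le|y-x|^2/2\tau$ for all $x,y\in M$.
* **(G2)** [17, Propositions 6.1 and 6.3]. The second fundamental form has operator norm at most $1/\tau$. Points with $|x-y|\le\tau/2$ are joined by a path in $M$ of length at most $2|x-y|$. Integrating along this path gives $\|\pi_{T_xM}-\pi_{T_yM}\|_{\rm op}\le2|x-y|/\tau$.

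Both of our algorithms have the form shown in Figure 1. They differ only in the *local estimator*, a rule that computes a number $\hat f(x)$ from a point $x\in M$ and four independent blocks of $n_0$ sample points. All selections made by these rules are understood to be measurable.

> **Figure 1: Linkage with a local estimator.**
>
> 1. Let $k$ be the least odd integer with $k\ge8\mu$, and let $n_0=\lfloor(n-1)/4k\rfloor$.
> 2. For each $i$, form $k$ disjoint groups of four blocks from the points other than $X_i$. Compute $\hat f(X_i)$ from each group, and let $\hat f_i$ be the median.
> 3. For each $t\ge0$, form the graph $G_t$ on $\{X_i:\hat f_i\ge t\}$ that joins points at distance at most $R:=\bar\sigma/8$.
> 4. Return the connected components of all the graphs $G_t$.

## 3 Clustering on Manifolds

Our main result is stated in terms of
$$\rho:=\min(\sigma,\ \tau\sqrt\epsilon).$$

**Theorem 4.** *There is a universal constant $C$ with the following property. Run the algorithm of Figure 1 with the local estimator of Section 3.2. With probability at least $1-\delta$, it resolves every $(\sigma,\epsilon)$ separated pair whose level satisfies*
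$$n\ \ge\ \frac{C^d\,\log(4n/\delta)}{\lambda\epsilon^2v_d\rho^d}.$$

We comment on the theorem before proving it.

1. When $\sigma\ge\tau\sqrt\epsilon$, the bound is smaller than that of Theorem 3 by a factor $(cd/\sqrt\epsilon)^d$, up to logarithms. The radius also exceeds the limit $\tau\sqrt{\epsilon/d}$ sketched in [1] for all RSL algorithms, by a factor of order $\sqrt d$. When $\sigma\lesssim\epsilon\tau/d$, curvature plays no role and we claim no gain.
2. For fixed $\epsilon$, the radius is within a constant of the radius $\min(\sigma/10,\tau/16)$ obtained in [1] for a *known* manifold.
3. The estimator uses $d,\sigma,\tau,\epsilon$ and $\delta$, but not $\lambda$. Unlike RSL, it is not computationally efficient.

### 3.1 Technical results

Fix $r\le\tau/20$ and put
$$\kappa=20r/\tau,\qquad b=\kappa/d.$$
Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal G_q$ be the convex set of $C^2$ maps $g:\mathbb B\to\mathbb R^q$ for which $|g|$, $\|\nabla g\|_{\rm op}$ and $\|\nabla^2g\|_{\rm op}$ are at most $\kappa$ everywhere. Write $\mathcal G=\mathcal G_{D-d}$. The volume element of the graph of $g$ is
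$$J_g=\det(\mathrm{Id}+\nabla g^\top\nabla g)^{1/2}\in[1,e^{d\kappa^2/2}].$$

Given $x\in M$ and a block of sample points, consider the vectors $X_i-x$ of length at most $r$. Call a $d$-dimensional subspace $T$ *admissible* if all these vectors lie within $r^2/2\tau$ of $T$, and the convex hull of their projections onto $T$ contains $T\cap B(0,r/4)$.

**Lemma 5** (Patches). *Let $x\in M$.*

*(a) If $\|\pi_T-\pi_{T_xM}\|_{\rm op}\le4r/\tau$, then $M$ meets the cylinder*
$$\{x+r(u+y):\ u\in T,\ y\in T^\perp,\ |u|\le1,\ |y|\le1\}$$
*in the graph $y=g(u)$ of some $g\in\mathcal G$. In particular, $\operatorname{vol}B_M(x,2r)\ge v_dr^d$.*

*(b) Every admissible $T$ satisfies the hypothesis of (a). If $f\ge\lambda$ on $B_M(x,r)$, an admissible $T$ exists with probability at least $1-9^d\exp(-8^{-d}n_0\lambda v_dr^d)$.*

The proof is in Section 6.1. We call this graph a *patch*, and we regard $f$ on the patch as a function of $u\in\mathbb B$.

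**A weight on the patch.** Let $\chi(u)$ be proportional to $(1-|u|^2)_+^{d+2}$, normalized so that $\gamma=\chi^2$ is a probability density. Write $\langle\varphi\rangle=\int\varphi\gamma$ and $\|\varphi\|_\gamma=\langle|\varphi|^2\rangle^{1/2}$. Put $\beta=(1-|u|^2)^{-1}$. Integrating over $|u|\le1/2$ bounds the normalizing constant, and we get
$$\gamma\le C^d/v_d,\qquad\langle\beta^{2d+4}\rangle\le C^d,\qquad|\nabla\chi|\le6d\beta\chi,\qquad|\Delta\chi|\le Cd^2\beta^2\chi .$$
Hence $\langle\beta^41_{\beta>t}\rangle\le C^dt^{-2d}$. Taking $t$ to be a large constant gives
$$\langle\beta^4\varphi\rangle\le C\langle\varphi\rangle+1\qquad\text{whenever }0\le\varphi\le e^{10d}.\tag{1}$$

**Comparing two patches.** To a pair $g,h\in\mathcal G_q$ we attach the functions
$$z=\frac{g-h}{b},\qquad z_*=\sqrt{1+|z|^2},\qquad \ell=\frac1{\kappa^2}\log\frac{J_g}{J_h}.$$
They satisfy
$$|z|,\ \|\nabla z\|_{\rm op},\ \|\nabla^2z\|_{\rm op}\le2d,\qquad|\Delta z|\le2d^2,\qquad|\ell|\le d.\tag{2}$$
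The next lemma shows that $z$ controls $\ell$ with no loss in $d$.

**Lemma 6** (Volume elements). *There are universal constants $C_1\ge1$ and $a_0,\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and all $g,h\in\mathcal G$,*
$$|\langle\ell\rangle|\le C_1\langle z_*\rangle,\qquad \Gamma(g,h):=\big\langle e^{a_0(|\ell|+|z|)}\big\rangle\le C\big(1+\big\langle e^{|z|/2-\kappa^2|\ell|}\big\rangle\big).$$

*Proof.* The gradient of $Y\mapsto\frac12\log\det(\mathrm{Id}+Y^\top Y)$ is $G(Y)=Y(\mathrm{Id}+Y^\top Y)^{-1}$. For $g\in\mathcal G$ and a unit vector $e$,
$$\|G(\nabla g)\|_{\rm op}\le\kappa,\qquad\|\partial_eG(\nabla g)\|_{\rm op}\le3\kappa .$$
These matrices have $d$ columns. So $|\operatorname{div}G(\nabla g)|\le3d\kappa$, and $|\partial_e\log J_g|=|G(\nabla g)\cdot\partial_e\nabla g|\le d\kappa^2$. In particular $|\nabla\ell|\le2d$.

Let $\bar G$ be the average of $G$ over the segment from $\nabla h$ to $\nabla g$. Then $\ell=\bar G\cdot\nabla z/(d\kappa)$. For $\varphi\in C^1(\mathbb B)$, integration by parts gives
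$$|\langle\varphi\ell\rangle|=\frac1{d\kappa}\Big|\int z\cdot\big(\gamma\varphi\operatorname{div}\bar G+\bar G\,\nabla(\gamma\varphi)\big)\Big|\le\big\langle|z|\,(15\beta|\varphi|+|\nabla\varphi|/d)\big\rangle .$$
Taking $\varphi=1$ and using (1) proves the first claim.

Now take $\varphi=\sinh(a\ell)$ with $0<a\le1$. By (1) and the inequality $te^{at}\le2t\sinh(at)+1/a$,
$$\langle|\ell|e^{a|\ell|}\rangle\le C_2\langle|z|e^{a|\ell|}\rangle+C_2+1/a,$$
where $C_2\ge1$ does not depend on $a$. Set $a=1/(16C_2)$ and $\kappa_0^2=1/(8C_2)$.

The set $\{|\ell|\ge2C_2|z|\}$ contributes at most half of the left side to the right side. On its complement, $a|\ell|\le|z|/8$ and $\kappa^2|\ell|\le|z|/4$, so
$$|z|e^{a|\ell|}\le8e^{|z|/4}\le8e^{|z|/2-\kappa^2|\ell|}.$$
This bounds $\langle|\ell|e^{a|\ell|}\rangle$, and hence $\langle e^{a|\ell|}\rangle$, by $C(1+\langle e^{|z|/2-\kappa^2|\ell|}\rangle)$. Finally, let $a_0=a/2$. The integrand of $\Gamma$ is at most $e^{a|\ell|}$ on the first set and at most $e^{|z|/4}$ on the second. ∎

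The main technical step is that a small family approximates every patch to within $b$. Its proof is in Section 6.2.

**Lemma 7** (Covering). *There are an integer $q\le\min(C^d,D-d)$ and a finite set $\mathcal N\subset\mathcal G_q$ with $\log|\mathcal N|\le C^d$ such that the following holds. Let*
$$\mathcal H=\{Qh_0:\ h_0\in\mathcal N,\ Q:\mathbb R^q\to\mathbb R^{D-d}\text{ a linear isometry}\}\subset\mathcal G .$$
*Then every $g\in\mathcal G$ has some $h^*\in\mathcal H$ with $\langle e^{|g-h^*|/b}\rangle\le C$.*

For $0\le\alpha\le1$ define
$$I_\alpha(g,h)=\big\langle e^{\kappa^2\ell+\alpha z_*}\big\rangle,\qquad\alpha_1=C_1\kappa^2 .$$
Decrease $\kappa_0$ so that $2C_1\kappa_0^2\le a_0$, and assume $\kappa\le\kappa_0$ from now on. Jensen's inequality and Lemma 6 give
$$I_{\alpha_1}(g,h)\ge1\qquad\text{for all }g,h\in\mathcal G.\tag{3}$$
For the approximant $h^*$ of Lemma 7,
$$\Gamma(g,h^*)\le C,\qquad I_{\alpha_1}(g,h^*)\le e^{C\kappa^2},\qquad I_{1/2}(g,h^*)\le C.\tag{4}$$
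The first bound follows from Lemma 6. The second follows from Jensen's inequality in the form $I_{\alpha_1}\le e^{\alpha_1}\Gamma^{\alpha_1/a_0}$. The third follows from Cauchy–Schwarz.

Given a block whose points in the cylinder have coordinates $(u_i,y_i)$, set
$$\hat I_\alpha(h)=\frac1{n_0r^d}\sum_i\frac{\gamma(u_i)}{J_h(u_i)}\exp\Big(\alpha\sqrt{1+|y_i-h(u_i)|^2/b^2}\Big).$$
If the patch is the graph of $g$, the area formula gives $\mathbb E\hat I_\alpha(h)=\langle fe^{\kappa^2\ell+\alpha z_*}\rangle$.

**Lemma 8** (Uniform Convergence). *Fix a patch on which $f\le\Lambda$, and fix $\alpha\in[0,1]$ and $t\ge1$. Let $N_\Lambda=n_0\Lambda v_dr^d$. With probability at least $1-e^{-t}$,*
$$\sup_{h\in\mathcal H}|\hat I_\alpha(h)-\mathbb E\hat I_\alpha(h)|\le C^d\Lambda\big(\sqrt{t/N_\Lambda}+t/N_\Lambda\big).$$
*The law of the sample outside the cylinder may be arbitrary.*

The proof is in Section 6.3.

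### 3.2 The local estimator

**Definition 9.** A local estimator is *accurate above* $\lambda_0$ if the following hold for all $x\in M$ and $\lambda\ge\lambda_0$.

* **(L1)** If $f\ge\lambda$ on $B_M(x,\sigma/2)$, then $\hat f(x)\ge(1-\epsilon/4)\lambda$ with probability at least $3/4$.
* **(L2)** If $f\le\lambda$ on $B_M(x,\sigma/2)$, then $\hat f(x)\le(1+\epsilon/4)\lambda$ with probability at least $3/4$.

Take $r=c_1\rho$, so that $\kappa^2\le400c_1^2\epsilon$. Choose the universal constant $c_1\le1/20$ so that $\kappa\le\kappa_0$ and the bound $e^{C\kappa^2}$ in (4) is at most $1+\epsilon/8$.

Use the first block to choose an admissible subspace at $x$, and return $0$ if there is none. Otherwise use the second block to compute
$$\hat f(x)=\inf_{h\in\mathcal H}\hat I_{\alpha_1}(h).$$
Each candidate $h$ reweights the points by its own volume element and pays a penalty for its distance from them. By (3), the penalty prevents any candidate from underestimating the density. By (4), some candidate pays almost nothing.

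**Lemma 10.** *This estimator is accurate above $\lambda_0$ if $n_0\lambda_0v_dr^d\ge C^d/\epsilon^2$.*

*Proof.* Condition on the first block, and suppose that an admissible subspace exists. By Lemma 5, the cylinder cuts out the graph of some $g\in\mathcal G$. This patch lies in $B(x,\sigma/2)$.

For (L2), apply Lemma 8 with $\Lambda=\lambda$ and $t=3$. With probability at least $7/8$,
$$\hat f(x)\le\hat I_{\alpha_1}(h^*)\le\lambda I_{\alpha_1}(g,h^*)+\epsilon\lambda/8\le(1+\epsilon/4)\lambda .$$
If no admissible subspace exists, (L2) is trivial.

For (L1), an admissible subspace exists with probability at least $7/8$. Keep each point of the patch independently with probability $\lambda/f$, and move the rejected points out of the cylinder. This can only decrease $\hat I_{\alpha_1}$, and the thinned sample has density exactly $\lambda$ on the patch. By Lemma 8 and (3), $\hat f(x)\ge\lambda-\epsilon\lambda/8$ with conditional probability at least $7/8$. ∎

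### 3.3 Separation and Connectedness

**Lemma 11.** *Suppose that the local estimator is accurate above $\lambda_0$ and that $n\lambda_0v_d(R/24)^d\ge\mu$. With probability at least $1-\delta$, the algorithm resolves every $(\sigma,\epsilon)$ separated pair at level $\lambda\ge2\lambda_0$.*

*Proof.* Condition on $X_i$. Apply (L1) at the level $\inf_{B_M(X_i,\sigma/2)}f$, if this is at least $\lambda_0$. Apply (L2) at the level $\max(\lambda_0,\sup_{B_M(X_i,\sigma/2)}f)$, if this is finite. By Hoeffding's inequality, the median violates each conclusion with probability at most $e^{-k/8}\le\delta/4n$. So all these conclusions hold with probability at least $1-\delta/2$.

Take any pair at level $\lambda\ge2\lambda_0$, and let $t=(1-\epsilon/4)\lambda$. Every sample point in $(A\cup A')_{M,\sigma/2}$ is a vertex of $G_t$. No sample point in $S_{M,\sigma/2}$ is a vertex, because $(1+\epsilon/4)(1-\epsilon)<1-\epsilon/4$.

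*Separation.* Suppose that $G_t$ contains a path from $A$ to $A'$. By (G2), each edge can be replaced by a path in $M$ of length at most $2R\le\sigma/4$. One of these paths meets $S$. Its endpoints then lie in $S_{M,\sigma/2}$, which is a contradiction.

*Connectedness.* Let $Z=\{x\in M:f\ge\lambda_0\text{ on }B_M(x,\sigma)\}$. Choose a maximal subset of $Z$ with mutual distances greater than $R/6$. The balls of radius $R/12$ around its points are disjoint, and each has mass at least $\mu/n$ by Lemma 5(a). So there are at most $n$ of them, and all contain sample points with probability at least $1-ne^{-\mu}=1-\delta/4$.

On this event, every $x\in A\subset Z$ has sample points within distance $R/4$. These are vertices of a single component of $G_t$. Two points of $A$ within distance $R/2$ of each other determine the same component. Since $A$ is connected, $A\cap\mathbf X$ lies in one component. The same argument applies to $A'$. ∎

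*Proof of Theorem 4.* Let $2\lambda_0$ be the level that gives equality in the theorem. We may assume that some pair has level at least $2\lambda_0$. Lemma 5(a) then gives $\lambda_0v_d(\bar\sigma/20)^d\le1$. For large $C$ this forces $n\ge100\mu$, and therefore $n_0\ge n/(100\mu)$. Since $\rho\le\bar\sigma$, the hypotheses of Lemmas 10 and 11 hold when $C$ is large enough. ∎

## 4 A lower bound instance for all estimators

The next theorem applies to every estimator, including those that know all the parameters. The first term in its bound is the familiar flat obstruction [3]. The second is the cost of not knowing $M$.

**Theorem 12.** *Let $d\ge1$, $\sigma,\tau>0$, $0<\epsilon\le1/20$ and $0<\lambda\le(C\max(\sigma,\tau))^{-d}$. Suppose that*
$$12\le n\le\frac{c^d}{\lambda v_d}\left(\frac1{\epsilon^2\sigma^d}+\frac1{(\sigma\tau\sqrt\epsilon)^{d/2}}\right).$$
*If $D$ is large enough, then for every estimator there are a manifold of reach at least $\tau$, a density on it with $\lambda\le f\le2\lambda$, and a $(\sigma,\epsilon)$ separated pair that the estimator fails to resolve with probability at least $1/3$. The two sets of the pair are the components of an upper level set of $f$.*

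*Proof.* We divide a torus into three chambers by three walls, and open a gate in one of two walls. The estimator must determine which gate is open.

**Walls and gates.** Let $M_0\subset\mathbb R^{2d}$ be the product of $d$ circles of radius $\varrho$, where $p:=(2\pi\varrho)^{-d}=1.8\lambda$. The assumption on $\lambda$ gives $\varrho\ge100\max(\sigma,\tau)$. This flat torus has reach $\varrho$. A ball of radius $t$ centered on it meets it in volume at most $v_d(2t)^d$.

Write $x^{(1)}\in\mathbb R^2$ for the first component of $x$. Choose $p_1,p_2,p_3\in M_0$ whose first components are equally spaced on the circle. Fix smooth nonincreasing functions $w,\nu:[0,\infty)\to[0,1]$ with slopes at most $1/8$ in absolute value, such that:

* $w=1$ on $[0,1]$, and $w>0$ exactly on $[0,10)$;
* $\nu=1$ exactly on $[0,20]$, and $\nu=0$ on $[30,\infty)$.

Put $w_j(x)=w(|x^{(1)}-p_j^{(1)}|/\sigma)$. For $i=1,2$, define on $\mathbb R^{2d}$
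$$\vartheta_i=\frac\pi2\Big(w_1+w_2+w_3-w_i\,\nu(|x-p_i|/\sigma)\Big).$$
Then $0\le\vartheta_i\le\pi/2$, $|\nabla\vartheta_i|\le1/(2\sigma)$ and $\|\nabla^2\vartheta_i\|_{\rm op}\le C/\sigma^2$. The two functions agree outside $W=B(p_1,30\sigma)\cup B(p_2,30\sigma)$.

The subset of $M_0$ where all $w_j$ vanish consists of three chambers $\Omega_{12},\Omega_{23},\Omega_{31}$, indexed by their adjacent walls. Each occupies at least $30\%$ of the torus. The zero set of $\vartheta_i$ in $M_0$ has two components. One, $A_i$, consists of the two chambers adjacent to wall $i$, joined through $B(p_i,20\sigma)$. The other, $A_i'$, is the third chamber.

These components are separated by $S_i=\{x\in M_0:x^{(1)}=p_j^{(1)}\text{ for some }j\ne i\}$. Moreover,
$$\sin^2\vartheta_i\le\tfrac14\ \text{ within distance }\sigma\text{ of }A_i\cup A_i',\qquad\sin^2\vartheta_i=1\ \text{ within distance }\sigma\text{ of }S_i.\tag{5}$$

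If every chamber contains a sample point, no output can resolve both pairs. The clusters containing $A_1\cap\mathbf X$ and $A_2\cap\mathbf X$ would intersect without being nested. In both constructions below, each chamber has mass at least $1/4$, so some chamber is empty with probability at most $3(3/4)^{12}<1/10$.

It therefore suffices to make the laws of the sample under $i=1$ and $i=2$ differ by at most $1/5$ in total variation. The two success probabilities then sum to at most $1.3$. It also suffices to treat the two terms in the theorem separately.

**The first term.** On $M_0$, take $f_i$ proportional to $1-2\epsilon\sin^2\vartheta_i$. By symmetry the two normalizing constants agree, and $\lambda\le f_i\le2\lambda$. The density is maximal exactly on $A_i\cup A_i'$. This pair is separated, by (5) and the inequality $1-2\epsilon<(1-\epsilon)(1-\epsilon/2)$.

The $\chi^2$ divergence between $f_1$ and $f_2$ is at most $C\epsilon^2\lambda\operatorname{vol}(W\cap M_0)\le C^d\epsilon^2\lambda v_d\sigma^d$. It bounds the Kullback–Leibler divergence, so Pinsker's inequality gives the claim.

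**The second term.** We now build the walls by corrugating the manifold. We need a smooth curve $\mathbf c:\mathbb R\to\ell^2(\mathbb Z)$ with
$$|\mathbf c|=|\mathbf c'|=1,\qquad|\mathbf c''|\le C,\qquad\mathbf c(t)\perp\mathbf c(t')\ \text{ for }|t-t'|\ge C.$$
To construct it, let $\mathsf b(t)=\exp(-1/(4-t^2))$ on $(-2,2)$ and $0$ elsewhere. Normalize the sequence $(\mathsf b(t-j))_{j\in\mathbb Z}$ to unit length. The resulting curve has periodic speed, which never vanishes because $(\log\mathsf b)'$ is strictly monotone. Reparametrizing by arc length gives $\mathbf c$.

Let $\Phi(x)=\mathbf c(x_1)\otimes\dots\otimes\mathbf c(x_{2d})$. Since $\mathbf c\perp\mathbf c'$, the vectors $\Phi$, $\partial_j\Phi$ and $\partial_j\partial_l\Phi$ ($j<l$) are orthonormal. For a unit vector $e$, it follows that
$$|\nabla^2\Phi(e,e)|\le\sum_je_j^2|\partial_j^2\Phi|+2\Big(\sum_{j<l}e_j^2e_l^2\Big)^{1/2}\le C.$$
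Also, $\Phi(x)\perp\Phi(x')$ when $|x-x'|\ge C\sqrt d$.

Put $s=4\epsilon/d$ and $a=C_3\tau\sqrt s$, where $C_3$ is a large constant. We may assume $a\le\sigma$. Otherwise the second term in the theorem is at most $C^d$ times the first. Define
$$\Xi_i(x)=a\sqrt s\,\big(\cos\vartheta_i(x)\,\Phi(x/a),\ \sin\vartheta_i(x)\,\Phi(2x/a)\big).$$
On the convex hull of $M_0$, both maps take values in a common finite-dimensional space $E$. For a unit vector $e$,
$$|\Xi_i|^2=a^2s,\qquad|\partial_e\Xi_i|^2=s\big(1+3\sin^2\vartheta_i+a^2(\partial_e\vartheta_i)^2\big)\le5s\le1.\tag{6}$$
In addition, $\|\nabla^2\Xi_i\|_{\rm op}\le C\sqrt s/a\le1/(2\tau)$ once $C_3$ is large.

For an orthogonal map $Q$ of $E$, let $M_{i,Q}=\{(x,Q\Xi_i(x)):x\in M_0\}$. Given $x,x'\in M_0$, let $\mathbf n$ be the component of $x'-x$ normal to $M_0$ at $x$. By Taylor's formula, the distance from the lifted chord to the tangent space of $M_{i,Q}$ is at most
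$$2|\mathbf n|+\frac{|x'-x|^2}{4\tau}\le\Big(\frac1\varrho+\frac1{4\tau}\Big)|x'-x|^2\le\frac{|x'-x|^2}{2\tau}.$$
So $M_{i,Q}$ has reach at least $\tau$, by (G1).

Lift the uniform law on $M_0$ to $M_{i,Q}$. Its density is $f=p/J$, where $J$ is the Jacobian of the lift. By (6), $1\le J\le e^{10\epsilon}\le1.8$, so $\lambda\le f\le2\lambda$. The density is maximal exactly above $A_i\cup A_i'$.

Lifting does not decrease distances. By (5) and (6), the ratio of the supremum of $f$ on the $\sigma$-neighborhood of the lifted separator to its infimum on that of the lifted clusters is at most
$$\Big(\frac{1+2s}{1+4s}\Big)^{d/2}\le(1-s)^{d/2}\le e^{-2\epsilon}<1-\epsilon .$$
The lifted pair is therefore $(\sigma,\epsilon)$ separated.

Finally, draw $Q$ from Haar measure. Given the base points $x_1,\dots,x_n$, the law of $(Q\Xi_i(x_j))_j$ depends only on the Gram matrix of $(\Xi_i(x_j))_j$. The diagonal entries equal $a^2s$. An off-diagonal entry can depend on $i$ only if one of the two points lies in $W$ and the other is within $Ca\sqrt d\le C\tau\sqrt\epsilon$ of it. The probability that such a pair exists is at most
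$$n^2\cdot2pv_d(60\sigma)^d\cdot pv_d(C\tau\sqrt\epsilon)^d.$$
This is at most $1/5$ when $n\lambda v_d(\sigma\tau\sqrt\epsilon)^{d/2}\le c^d$. The two mixtures are then within $1/5$ in total variation. Hence the estimator fails with probability at least $1/3$ for some $i$ and $Q$. ∎

For $\sigma\le\tau\sqrt\epsilon$, Theorems 4 and 12 match up to a factor $C^d\mu$. The next section treats larger $\sigma$.

## 5 A modified algorithm for densities of bounded local ratio

Say that a pair $(A,A')$ has *local ratio at most* $L$ if $\sup f\le L\inf f$ on $B_M(x,\sigma/2)$ for every $x\in(A\cup A')_{M,\sigma/2}$. Nothing is required elsewhere, and $f$ may vanish near the separator. The pairs in Theorem 12 have local ratio at most $2$.

**Theorem 13.** *For each $L\ge1$ there are a constant $C_L$, depending only on $L$, and a local estimator with the following property. With probability at least $1-\delta$, the algorithm of Figure 1 resolves every $(\sigma,\epsilon)$ separated pair of local ratio at most $L$ whose level satisfies*
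$$n\ \ge\ \frac{C_L^d\,\log(4n/\delta)}{\lambda v_d}\left(\frac1{\epsilon^2\bar\sigma^d}+\frac1{\epsilon\,(\bar\sigma\tau\sqrt\epsilon)^{d/2}}\right).$$

For $\sigma\le\tau$ and $L=2$, this is within a factor $C^d\mu/\epsilon$ of Theorem 12. In that range the optimal radius is therefore $\min(\sigma,\sqrt{\sigma\tau}\,\epsilon^{1/4})$, up to a universal constant.

If $\bar\sigma<\tau\sqrt\epsilon$, the theorem follows from Theorem 4, so assume otherwise. In the rest of this section, constants may depend on $L$. Set
$$\Theta=\Big(\frac{\bar\sigma}{\tau\sqrt\epsilon}\Big)^{1/2}\in[1,\epsilon^{-1/4}],\qquad m=\lceil\Theta^d\rceil,\qquad r=\frac{\eta\bar\sigma}{20\Theta},\qquad K=C_4d\Theta .$$
Here $C_4\ge1$ is chosen, using (1), so that $\|\nabla\chi\|_2\le C_4d$. The small constant $\eta=\eta(L)$ is fixed at the end, and the constants $C$ and $O(\cdot)$ do not depend on it. Since $\kappa=\eta\Theta\sqrt\epsilon$,
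$$\kappa^2\le\eta^2\sqrt\epsilon,\qquad Kb\le C\eta,\qquad d\kappa/K\le\eta\sqrt\epsilon.\tag{7}$$
Let $\mathcal K$ be the convolution kernel on $\mathbb R^d$ with Fourier multiplier $(|\xi|^2-\|\nabla\chi\|_2^2)1_{|\xi|\le K}$.

The estimator is given in Figure 2. It fits a pilot on each of $m$ patches, and then estimates the first- and second-order errors in the pilot's volume element.

> **Figure 2: The second-order local estimator at $x$.** Step $j$ uses block $j$. If step 1 or step 2 is impossible, return $0$.
>
> 1. Choose $m$ sample points in $B(x,\bar\sigma/10)$ with mutual distances greater than $4r$.
> 2. Choose an admissible subspace at each of them. This gives $m$ disjoint cylinders inside $B(x,\sigma/2)$.
> 3. In each cylinder, let $s(g')=\inf_{h\in\mathcal H}\hat I_{1/2}(h)/I_{1/2}(g',h)$. Choose a pilot $\hat g\in\mathcal G$ with $s(\hat g)\ge\frac12\sup_{\mathcal G}s$. Let $\hat s$ be the least of the $m$ values $s(\hat g)$.
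> 4. In each cylinder, put $\zeta=(y-\hat g(u))/b$ and $H=-\operatorname{div}(\gamma\,G(\nabla\hat g))/(d\kappa\gamma)$. For points $X,X'$ of the same cylinder, define
> $$W_1(X)=\frac{\gamma(u)\,(1-\kappa^2H(u)\cdot\zeta)}{r^dJ_{\hat g}(u)},\qquad W_2(X,X')=\frac{b^2\chi(u)\chi(u')\,\mathcal K(u-u')\,e^{-|\zeta-\zeta'|^2/2}}{r^{2d}J_{\hat g}(u)J_{\hat g}(u')}.$$
> Both functions are zero in all other cases. Let $U_1$ be the average of $W_1/m$ over the block. Let $U_2$ be the average of $W_2/m$ over pairs of distinct points of the block.
>
> Return $\hat f(x)=\min\big(4\hat s,\ \sqrt{(U_1^2-U_2)_+}\big)$.

We will verify (L2), and also (L1) under the additional hypothesis $f\le L\lambda$ on $B_M(x,\sigma/2)$. In both cases $f=\lambda(1+\phi)$ on this ball, where $\phi$ has constant sign and $|\phi|\le L$. We assume that
$$N:=n_0\lambda v_dr^d\ \ge\ C_5^d\Big(\frac1{m\epsilon^2}+\frac1\epsilon\Big),\tag{8}$$
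where $C_5$ is large and is chosen after $\eta$.

**Lemma 14** (Pilots). *With probability at least $9/10$, both of the following hold.*

*(a) In case (L1), steps 1 and 2 succeed and $\hat s\ge\lambda/4$.*

*(b) In either case, if steps 1 and 2 succeed and $\hat s\ge\lambda/4$, then on every patch the functions $z,\ell$ of the pair $(g,\hat g)$ satisfy*
$$\big\langle e^{a_0(|\ell|+|z|)/2}\big\rangle\le C.\tag{9}$$

*Proof.* For $\eta\le1/28$, a volume comparison gives $m$ points with mutual distances at least $7r$ in the ball of radius $\bar\sigma/40$ in $T_xM$. Lift the balls of radius $r$ around them to $M$, using Lemma 5(a) at radius $\bar\sigma/20$. In case (L1), each lift has mass at least $\lambda v_dr^d$. So step 1 fails with probability at most $me^{-N}$. By Lemma 5(b), step 2 fails with probability at most $m9^d\exp(-8^{-d}N)$. Since $\log m\le1+d\log(1/\epsilon)$, both probabilities are below $1/100$ by (8).

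Apply Lemma 8 with $\Lambda=L\lambda$ and $t=\log(100m)$. With probability at least $99/100$, we have $|\hat I_{1/2}-\mathbb E\hat I_{1/2}|\le\lambda e^{-d}/2$ on all patches, uniformly over $\mathcal H$. Since $I_{1/2}\ge e^{-d}$, this gives $s(g)\ge\lambda/2$ in case (L1). That proves (a).

If $s(\hat g)\ge\lambda/4$, let $h^*$ be the approximant of the true patch $g$. By (4),
$$I_{1/2}(\hat g,h^*)\le4\hat I_{1/2}(h^*)/\lambda\le4\big(L\,I_{1/2}(g,h^*)+1\big)\le C.$$
Lemma 6 now gives $\Gamma(\hat g,h^*)\le C$, and (4) gives $\Gamma(g,h^*)\le C$. The functions $z,\ell$ of $(g,\hat g)$ are the differences of those of $(g,h^*)$ and $(\hat g,h^*)$. So (9) follows from Cauchy–Schwarz. ∎

For the next two lemmas, condition on the first three blocks and assume (9).

**Lemma 15** (Bias). *On each patch, $\mathcal E:=b^2\langle|\nabla z|^2\rangle\le C\kappa^2$. With integrals taken over that patch, and with $\mathsf e=\eta^2(\epsilon+|\langle\phi\rangle|)$,*
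$$\frac1\lambda\int W_1\,dP=1+\langle\phi\rangle+\frac{\mathcal E}2+O(\mathsf e),\qquad\frac1{\lambda^2}\iint W_2\,dP\,dP=\mathcal E+O(\mathsf e).$$

*Proof.* We first bound the gradient of $z$. By (2), $|\nabla(|\nabla z|^2)|\le4d^{3/2}|\nabla z|$. Integration by parts then gives
$$\langle|\nabla z|^4\rangle=-\int z\cdot\operatorname{div}\big(\gamma|\nabla z|^2\nabla z\big)\le Cd^2\big\langle\beta|z|\,|\nabla z|^2\big\rangle .$$
By Cauchy–Schwarz, (1) and (9),
$$\langle|\nabla z|^4\rangle\le Cd^4\langle\beta^2|z|^2\rangle\le Cd^4.\tag{10}$$
In particular, $\mathcal E\le C\kappa^2$.

*The linear statistic.* Let $\Sigma=\mathrm{Id}+Y^\top Y$. The second derivative of $\frac12\log\det\Sigma$ in a direction $\dot Y$ is
$$\operatorname{tr}(\Sigma^{-1}\dot Y^\top\dot Y)-\tfrac12\operatorname{tr}\big[\big(\Sigma^{-1}(Y^\top\dot Y+\dot Y^\top Y)\big)^2\big].$$
When $\|Y\|_{\rm op}\le\kappa$, this differs from $|\dot Y|^2$ by at most $3\kappa^2|\dot Y|^2$. Expanding at $\nabla\hat g$ and integrating the linear term by parts, we obtain
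$$\kappa^2\langle\ell\rangle=\kappa^2\langle H\cdot z\rangle+\mathcal E/2+O(\kappa^4).$$
Since $|H|\le15\beta$, (1) and (9) give $\langle|H\cdot z|^4\rangle\le C$. Next,
$$e^{\kappa^2\ell}(1-\kappa^2H\cdot z)=1+\kappa^2(\ell-H\cdot z)+\kappa^4\mathsf r,\qquad|\mathsf r|\le(\ell^2+|\ell|\,|H\cdot z|)\,e^{\kappa^2|\ell|}.$$
For small $\eta$, (9) gives $\|\mathsf r\|_\gamma\le C$. Therefore
$$\frac1\lambda\int W_1\,dP=\big\langle(1+\phi)e^{\kappa^2\ell}(1-\kappa^2H\cdot z)\big\rangle=1+\langle\phi\rangle+\frac{\mathcal E}2+O(\kappa^4+\kappa^2\|\phi\|_\gamma).\tag{11}$$

*The quadratic statistic.* Let $\omega$ be a standard Gaussian vector in $T^\perp$. In $L^2(du\otimes d\mathbb P(\omega))$, define
$$F_0=b\,\chi(u)\,e^{i\omega\cdot z(u)},\qquad F=(1+\phi)e^{\kappa^2\ell}F_0 .$$
Since $\mathbb Ee^{i\omega\cdot(z-z')}=e^{-|z-z'|^2/2}$, we have $\iint W_2\,dP\,dP=\lambda^2(F,\mathcal K*F)$. Direct differentiation gives
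$$\|F_0\|^2=b^2,\qquad\|\nabla F_0\|^2=b^2\|\nabla\chi\|_2^2+\mathcal E,$$
$$\Delta F_0=be^{i\omega\cdot z}\big(\Delta\chi+2i\,\omega\cdot(\nabla z\,\nabla\chi)+i\chi\,\omega\cdot\Delta z-\chi|\nabla z^\top\omega|^2\big).$$
Using $\mathbb E|\nabla z^\top\omega|^4\le3|\nabla z|^4$ together with (1), (2) and (10), we find $\|\Delta F_0\|\le Cbd^2=Cd\kappa$.

Without the frequency cutoff, $(F_0,\mathcal K*F_0)$ would equal $\mathcal E$. By Plancherel's theorem, the cutoff changes it by at most $\|\Delta F_0\|^2/K^2$. Also $\|\mathcal K*F_0\|\le\|\Delta F_0\|+b\|\nabla\chi\|_2^2\le Cd\kappa$, and the multiplier is bounded by $K^2$. Finally, (9) gives $\|F-F_0\|\le Cb(\|\phi\|_\gamma+\kappa^2)$. Expanding the quadratic form at $F_0$,
$$(F,\mathcal K*F)=\mathcal E+O\Big(\frac{d^2\kappa^2}{K^2}+\kappa^2(\|\phi\|_\gamma+\kappa^2)+K^2b^2(\|\phi\|_\gamma+\kappa^2)^2\Big).\tag{12}$$

By (7), the errors in (11) and (12) are $O(\eta^2(\epsilon+\|\phi\|_\gamma^2))$. Since $\phi$ has constant sign, $\|\phi\|_\gamma^2\le L|\langle\phi\rangle|$. ∎

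**Lemma 16** (Variance). *We have*
$$\operatorname{Var}U_1\le\frac{C^d\lambda^2}{mN},\qquad\operatorname{Var}U_2\le C^d\lambda^4\Big(\frac1{mN}+\frac1{N^2}\Big).$$

*Proof.* On one patch, $dP\le C^d\lambda r^d\,du$, $\gamma\le C^d/v_d$ and $J_{\hat g}\ge1$. Hence
$$\int W_1^2\,dP\le\frac{C^d\lambda}{v_dr^d}.$$
Let $\bar W_2(X)=\int W_2(X,X')\,dP(X')$. Then $|\bar W_2|\le\lambda r^{-d}b\,\chi(u)\,\|(\mathcal K*F)(u)\|_{L^2(\omega)}$. Since $\|\mathcal K*F\|\le CK^2b$ and $Kb\le C$,
$$\int\bar W_2^2\,dP\le\frac{C^d\lambda^3}{v_dr^d}.$$
The bound $v_d^2\le(2\pi e/d)^d$ gives $\|\mathcal K\|_2^2\le K^4v_d(K/2\pi)^d\le C^dK^4m/v_d$. Therefore
$$\iint W_2^2\,dP\,dP\le\frac{C^d\lambda^2b^4\|\mathcal K\|_2^2}{v_dr^{2d}}\le\frac{C^d\lambda^2m}{(v_dr^d)^2}.$$
Sum these bounds over the $m$ disjoint patches. The lemma follows from $\operatorname{Var}(mU_1)\le\mathbb EW_1^2/n_0$ and Hoeffding's variance bound $\operatorname{Var}(mU_2)\le4\,\mathbb E\bar W_2^2/n_0+4\,\mathbb EW_2^2/n_0^2$. ∎

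*Proof of Theorem 13.* Work on the event of Lemma 14. If step 1 or step 2 fails, or if $\hat s<\lambda/4$, then we are in case (L2) and $\hat f(x)<\lambda$, as required.

Otherwise (9) holds. By Lemma 16, (8) and Chebyshev's inequality, $U_1/\lambda$ and $U_2/\lambda^2$ are both within $\eta^2\epsilon$ of their means with conditional probability at least $9/10$.

Let $\bar\phi$ and $\bar{\mathcal E}$ be the averages of $\langle\phi\rangle$ and $\mathcal E$ over the patches. The numbers $\langle\phi\rangle$ share a sign, and $\bar{\mathcal E}\le C\eta^2\sqrt\epsilon$. In $U_1^2-U_2$ the terms $\bar{\mathcal E}$ from Lemma 15 cancel, leaving
$$\frac{U_1^2-U_2}{\lambda^2}=(1+\bar\phi)^2+O\big(\eta^2(\epsilon+|\bar\phi|)\big).$$
Fix $\eta$ so that this error is at most $(\epsilon+|\bar\phi|)/4$. In case (L1), $\bar\phi\ge0$ and the right side is at least $1-\epsilon/4$. In case (L2), $-1\le\bar\phi\le0$ and it is at most $1+\epsilon/4$. Since $4\hat s\ge\lambda$, both conclusions hold with probability at least $4/5$.

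The proof of Lemma 11 needs (L1) only at points of $(A\cup A')_{M,\sigma/2}$, at the level $\inf_{B_M(x,\sigma/2)}f$. At these points, the local ratio condition supplies the additional hypothesis. As in the proof of Theorem 4, $n_0\ge n/(100\mu)$. For large $C_L$, the assumed bound on $n$ then gives (8) at all levels above half the threshold level, and also the hypothesis of Lemma 11. ∎

## 6 Additional proofs

### 6.1 Patches

*Proof of Lemma 5.* (a) For $y\in B_M(x,2r)$, (G2) gives $\|\pi_{T_yM}-\pi_T\|_{\rm op}\le8r/\tau$. Together with (G1), this yields
$$|\pi_{T^\perp}(y'-y)|\le\frac{10r}\tau|y'-y|\le\frac12|y'-y|\qquad\text{for }y,y'\in B_M(x,2r).$$
So $y\mapsto\pi_T(y-x)$ is an injective local diffeomorphism on $\{y\in M:|y-x|<2r\}$. Points with $|y-x|=2r$ project outside the ball of radius $3r/2$. The image is therefore both open and relatively closed in the open ball of that radius, and so contains it.

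The inverse map defines $g$. The displayed inequality gives $\|\nabla g\|_{\rm op}\le\kappa$, and $g(0)=0$ gives $|g|\le\kappa$.

For a unit vector $e\in T$, the second fundamental form evaluated twice at $e+\partial_eg$ equals $r^{-1}\pi_{(T_yM)^\perp}\nabla^2g(e,e)$. Its norm is at most $2/\tau$. This projection shrinks vectors of $T^\perp$ by at most a factor $2$, so $|\nabla^2g(e,e)|\le4r/\tau\le\kappa$. Polarization gives the operator norm bound.

(b) For a sample point $X_i\in B(x,r)$, the vector $X_i-x$ is within $r^2/2\tau$ of both $T$ and $T_xM$. So $\pi_T(X_i-x)$ is within $r^2/\tau$ of $T_xM$. By convexity, the same holds for every vector of $T$ of length $r/4$. The two subspaces have equal dimension, so $\|\pi_T-\pi_{T_xM}\|_{\rm op}\le4r/\tau$.

For existence, take $T=T_xM$ and a $1/4$-net $\{e_j\}$ of its unit sphere with at most $9^d$ elements. The part of the patch above $B(e_j/2,1/8)$ lies in $B(x,r)$ and has mass at least $\lambda v_d(r/8)^d$. With the stated probability, each of these parts contains a sample point. Then for every unit vector $e$, some projected point satisfies $u\cdot e\ge1/4$. Hence $T_xM$ is admissible. ∎

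### 6.2 Bound on covering number

We prove Lemma 7. Put $\Psi(z)=e^{|z|}z$. By (2), $|\Psi(z)|\le e^{3d}$ for every pair $g,h$.

**Step 1: a subspace that captures $\chi\Psi(z)$.** We construct $V\subset L^2(\mathbb B)$ with $\dim V\le C^d$ such that, for every $q$ and all $g,h\in\mathcal G_q$,
$$\|(\mathrm{Id}-\pi_V)(\chi\Psi(z))\|_2\le10^{-3}\big(\|\Psi(z)\|_\gamma+1\big).\tag{13}$$
Here $\pi_V$ acts on each coordinate.

Let $\Pi$ be the Fourier projection onto $\{|\xi|\le K_0\}$. The operator $1_{\mathbb B}\Pi1_{\mathbb B}$ on $L^2(\mathbb B)$ lies between $0$ and $\mathrm{Id}$. Its trace is $v_d^2(K_0/2\pi)^d\le(eK_0/d)^d$. Let $V$ be the span of its eigenfunctions with eigenvalue at least $1/2$. Then $\dim V\le2(eK_0/d)^d$. Every Lipschitz function $F$ supported in $\mathbb B$ satisfies
$$\tfrac12\|F-\pi_VF\|_2^2\le(F,F-\Pi F)\le\|\nabla F\|_2^2/K_0^2.$$

We apply this to $F=\chi\Psi(z)$. Integration by parts, (2) and (1) give
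$$\langle e^{2|z|}|\nabla z|^2\rangle\le\big\langle\nabla(e^{2|z|}z)\cdot\nabla z\big\rangle=-\int e^{2|z|}z\cdot(\gamma\Delta z+\nabla z\,\nabla\gamma)\le Cd^2\langle\beta|z|e^{2|z|}\rangle\le Cd^2\big(\|\Psi(z)\|_\gamma^2+1\big).$$
Since $|\nabla|z||\le\|\nabla z\|_{\rm op}\le2d$, we also have
$$|\nabla(\chi\Psi(z))|\le\chi\big(e^{|z|}|\nabla z|+8d\beta|\Psi(z)|\big).$$
By (1) again, $\|\nabla(\chi\Psi(z))\|_2\le Cd(\|\Psi(z)\|_\gamma+1)$. Taking $K_0$ to be a large constant multiple of $d$ proves (13).

**Step 2: removing the ambient dimension.** Fix $g\in\mathcal G$. For a subspace $E\subset\mathbb R^{D-d}$, the map $\pi_Eg$ belongs to $\mathcal G$. Put $z_E=(g-\pi_Eg)/b$.

In a basis of $V$, the function $\pi_V(\chi\Psi(z_E))$ has $\dim V$ vector coefficients. Let $E'$ be the span of $E$ and these vectors. Then $z_{E'}=\pi_{E'^\perp}z_E$, so $|\Psi(z_{E'})|\le|\pi_{E'^\perp}\Psi(z_E)|$. Since $\pi_{E'^\perp}$ annihilates $\pi_V(\chi\Psi(z_E))$, (13) gives
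$$\|\Psi(z_{E'})\|_\gamma\le10^{-3}\big(\|\Psi(z_E)\|_\gamma+1\big).$$
Start from $E=\{0\}$ and repeat $d$ times. We reach $\|\Psi(z_E)\|_\gamma\le1$, and hence $\langle e^{2|z_E|}\rangle\le C$. Enlarging $E$ if necessary, we may take its dimension to be $q=\min(d\dim V,D-d)$.

It remains to find $\mathcal N\subset\mathcal G_q$ such that each $g\in\mathcal G_q$ has some $h\in\mathcal N$ with $\langle e^{2|g-h|/b}\rangle\le C$. The lemma then follows from the triangle inequality and Cauchy–Schwarz.

**Step 3: a descent inequality.** Let $\psi(t)=\int_0^tse^{2s}\,ds$ and $\theta=1/(2d)$. We claim that all vectors with $|z|,|z'|\le2d$ satisfy
$$\psi(|z-\theta z'|)\le\psi(|z|)-\frac\theta8|\Psi(z)|^2+500\,\theta\,|\Psi(z)-\Psi(z')|^2.\tag{14}$$

Suppose first that $|z-z'|\le|z|/2$. Then $|z-\theta z'|\le(1-\theta/2)|z|$. By convexity of $\psi$ and the bound $\theta|z|\le1$, the value of $\psi$ falls by at least
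$$\frac{\theta|z|}2\,\psi'\big((1-\theta/2)|z|\big)\ge\frac{3\theta}{8e}|\Psi(z)|^2\ge\frac\theta8|\Psi(z)|^2.$$

Otherwise, $t:=\max(|z|,|z'|)\le3|z-z'|$. Convexity now gives
$$\psi(|z-\theta z'|)-\psi(|z|)+\frac\theta8|\Psi(z)|^2\le\theta t\,\psi'((1+\theta)t)+\frac\theta8t^2e^{2t}\le12\,\theta\,t^2e^{2t}.$$
On the other hand,
$$(\Psi(z)-\Psi(z'))\cdot(z-z')=\frac{e^{|z|}+e^{|z'|}}2|z-z'|^2+\frac{e^{|z|}-e^{|z'|}}2\big(|z|^2-|z'|^2\big)\ge\frac{e^t}2|z-z'|^2 .$$
So $te^t\le6|\Psi(z)-\Psi(z')|$, which proves (14).

**Step 4: the net.** Fix $h\in\mathcal G_q$. As $g$ ranges over $\mathcal G_q$, the vectors $\pi_V(\chi\Psi((g-h)/b))$ lie in a ball of radius $e^{3d}$ in a space of dimension $q\dim V$. Partition this ball into at most $\exp(C^d)$ sets of diameter at most $1$. This partitions $\mathcal G_q$ into classes.

Choose a representative $g'$ of each nonempty class, and call $h+\theta(g'-h)$ a *child* of $h$. By convexity, every child belongs to $\mathcal G_q$.

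Given $g$, let $g'$ represent its class, and put $z=(g-h)/b$ and $z'=(g'-h)/b$. By (13),
$$\|\Psi(z)-\Psi(z')\|_\gamma\le1+10^{-3}\big(\|\Psi(z)\|_\gamma+\|\Psi(z')\|_\gamma+2\big).$$
The triangle inequality turns this into $\|\Psi(z)-\Psi(z')\|_\gamma\le2+0.003\|\Psi(z)\|_\gamma$.

The normalized difference between $g$ and the corresponding child is $z-\theta z'$. Averaging (14) and using $\psi(|z|)\le|\Psi(z)|^2$, we get
$$\langle\psi(|z-\theta z'|)\rangle\le(1-\theta/10)\,\langle\psi(|z|)\rangle+4000\,\theta .$$
Start from $h=0$, where $\langle\psi(|z|)\rangle\le e^{6d}$. Let $\mathcal N$ be the set of descendants of $0$ after $120d^2$ generations. Then $\log|\mathcal N|\le C^d$, and every $g$ has some $h\in\mathcal N$ with $\langle\psi(|z|)\rangle\le C$. Since $e^{2t}\le C(1+\psi(t))$, the proof is complete. ∎

### 6.3 Uniform convergence

*Proof of Lemma 8.* The statistic $\hat I_\alpha(h)$ is the empirical mean of a function with values in $[0,\mathsf M]$, where $\mathsf M=C^d/(v_dr^d)$. This function vanishes outside the patch, whose mass is at most $\mathsf p=e^d\Lambda v_dr^d$.

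Fix $h_0\in\mathcal N$ and let $h=Qh_0$. Then $J_h=J_{h_0}$, and
$$|y-h(u)|^2=|y|^2+|h_0(u)|^2-2\,Q\cdot\big(y\,h_0(u)^\top\big).$$
So the $i$th summand depends on $Q$ only through $s_i=Q\cdot(y_ih_0(u_i)^\top)/b^2$. On the interval $|s_i|\le|y_i||h_0(u_i)|/b^2$, it is an $\mathsf M$-Lipschitz function of $s_i$, bounded by $\mathsf M$.

We have $|Q|=\sqrt q$ and $|y_ih_0(u_i)^\top|/b^2\le d^2$. For independent random signs $\varepsilon_i$, Cauchy–Schwarz gives
$$\mathbb E\sup_Q\Big|\sum_i\varepsilon_is_i\Big|\le d^2\sqrt{qn_0\mathsf p}.$$
The contraction principle [18, Theorem 4.12] states that applying $1$-Lipschitz maps that vanish at $0$ to the $s_i$ at most doubles this expectation. We subtract the values at $s_i=0$, which contribute at most $\mathsf M\sqrt{n_0\mathsf p}$, and apply this principle after symmetrization. The supremum $\Upsilon$ of the deviations over $Q$ then satisfies
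$$\mathbb E\Upsilon\le C^d\,\mathsf M\sqrt{\mathsf p/n_0}.$$

Talagrand's inequality [19], for functions bounded by $\mathsf M$ with second moments at most $\mathsf M^2\mathsf p$, states that
$$\Upsilon\le C\big(\mathbb E\Upsilon+\mathsf M\sqrt{\mathsf p\,t'/n_0}+\mathsf M\,t'/n_0\big)$$
with probability at least $1-e^{-t'}$. Take $t'=t+\log|\mathcal N|\le C^dt$ and a union bound over $\mathcal N$. ∎

## 7 Discussion

The factor $d^d$ in the sample complexity of [1] is not intrinsic to clustering on an unknown manifold. Up to factors exponential in $d$ and logarithmic in $n$, curvature is free when $\sigma\lesssim\tau\sqrt\epsilon$. For $\tau\sqrt\epsilon\le\sigma\le\tau$ it costs at least $(c\sigma/\tau\sqrt\epsilon)^{d/2}$ points per ball of radius $\sigma$, and bounded local ratio is enough to attain the corresponding radius.

Several questions remain. We do not know whether Theorem 13 holds without the ratio condition. The obstacle is that $\mathcal K$ changes sign, so the thinning argument of Lemma 10 is unavailable. Theorems 12 and 13 differ by a factor $C^d\mu/\epsilon$, and they need not match when $\sigma\gg\tau$. The hard instances for the curvature term have large codimension. Finally, our estimators search very large families, and it is open whether a radius free of $d$ can be attained in time polynomial in $n$.

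## References

[1] S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman. Cluster trees on manifolds. *NIPS*, 2013. arXiv:1307.6515.

[2] J. A. Hartigan. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.* 76, 1981.

[3] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NIPS*, 2010.

[4] K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546.

[5] J. Eldridge, M. Belkin and Y. Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. arXiv:1506.06422.

[6] H. Jiang. Density level set estimation on manifolds with DBSCAN. *ICML*, 2017. arXiv:1703.03503.

[7] C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. arXiv:1910.08477.

[8] V. Divol. Measure estimation on manifolds: an optimal transport approach. arXiv:2102.07595.

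[9] S. Kinger, L. Dyballa and S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892.

[10] T. Kühn, S. Mayer and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. arXiv:1505.00631.

[11] H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell System Tech. J.* 41, 1962.

[12] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.

[13] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.

[14] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[15] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

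[16] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[17] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 2002.
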